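\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheoremstyle{mythm}{3pt}{3pt}{}{16pt}{\bfseries}{:}{.5em}{}
\theoremstyle{mythm}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{Secure Coded Caching with One Key per Missing Packet: The Exact Rate for $N\ge K$, and for All $N$ When One Phase Is Linear}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A secure coded caching scheme delivers files from a library of $N\ge2$ files to $K$ users while hiding the library from a wiretapper and each demand from the other users. In the setting of Cheng, Liang and Wei, every user caches a fraction $\mu$ of the library and one key per missing packet. They derived a lower bound on the rate of the schemes realized by secure placement delivery arrays (SPDAs), and attained it for some parameters. In this paper we remove the restriction to arrays, keeping the same two memory sizes and allowing the stored keys to be coded with the files. We show that for every $K$ and $\mu$ the minimum rate is the piecewise linear function through the points $(t/K,(K-t)/(t+1))$, which is the rate of the key superposition scheme of Yan and Tuninetti. This holds among all schemes if $N\ge K$, and among all schemes with linear placement or linear delivery if $N<K$. We then let files and keys share one memory in any proportion. The same rate remains optimal for $N=2$ when one phase is linear, and for $N>K(K+1)(K+2)/3$ when both phases are linear. For any fixed $N$ and $\mu>0$ it is optimal up to $O(K^{-1/2})$ under linear placement.
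\end{abstract}

\begin{IEEEkeywords}
Coded caching, secure delivery, private demands, coded placement, transmission rate
\end{IEEEkeywords}

\section{Introduction}
Content stored near the users while a network is idle does not have to be sent when the network is busy. Coding increases this saving, because one broadcast can serve several users with different requests. A broadcast can also be overheard, and it may tell one user what another has asked for. We study the least amount of transmission that is needed when both leaks are forbidden.

\subsection{Coded caching system}
In the system of Maddah-Ali and Niesen \cite{MN}, a server with $N$ files reaches $K$ users over a shared link. A scheme works in two phases.
\begin{itemize}
\item Placement phase: before the demands are known, each cache is filled with data of the size of $M$ files. We call $\mu=M/N$ the memory ratio.
\item Delivery phase: each user asks for one file, and the server broadcasts data of the size of at most $R$ files. We call $R$ the transmission rate.
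\end{itemize}
Let $R_K(\mu)$ be the piecewise linear function through the points
\begin{equation}\label{eq-points}
(\mu,R)=\Big(\frac tK,\ \frac{K-t}{t+1}\Big),\qquad t=0,1,\ldots,K.
\end{equation}
The scheme in \cite{MN} has rate at most $R_K(\mu)$. Under uncoded placement this rate is optimal for $N\ge K$ \cite{WTP,YMA1}, and it can be lowered for $N<K$ by exploiting repeated demands \cite{YMA1}. With coded placement the optimum is known within a factor of about $2$, and exactly for certain parameters \cite{YMA2}.

\subsection{Secure coded caching}
Sengupta, Tandon and Clancy \cite{STC} protected the library from a wiretapper by caching one-time keys. Bahrami et al.\ \cite{BATV} found the exact tradeoff of this problem for uncoded placement and $N\ge K$. Private demands were studied by Wan and Caire \cite{WC}.

Cheng, Liang and Wei \cite{CLW} imposed the two requirements together. Their users hold $N\mu$ files of content and $1-\mu$ files of keys. They showed that an SPDA realizes such a scheme, with $\mu\ge1/2$ and with privacy for distinct demands. They also proved a lower bound for SPDAs and constructed arrays that meet it.

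Yan and Tuninetti \cite{YT} then achieved the rate $R_K(\mu)$ with the same two memory sizes, by adding privacy keys to the security keys. They proved that the points \eqref{eq-points} are optimal among the schemes obtained from placement delivery arrays (PDAs) by their procedure. Against arbitrary schemes with total memory $M'=1+(N-1)\mu$, they obtained the constant factors in Table \ref{tab-known}. The recent results of Fang, Liu and Kang \cite{FLK1,FLK2} concern a different requirement, namely that a user learns nothing about the files it did not request.

\begin{table}[!htbp]
\centering
\caption{Known optimality results with a wiretapper}\label{tab-known}
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Competing schemes & Parameters & Result\\ \hline
\cite{CLW} & realized by SPDAs & $\mu=\frac{K}{2K-t}$, $(t+1)\mid K$ & exact\\ \hline
\cite{YT} & realized by PDAs & $K\mu$ an integer & exact\\ \hline
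\cite{BATV} & uncoded placement & $N\ge K$ & exact\\ \hline
\cite{YT} & all & $N\ge K+2$ & factor $4.02$\\ \hline
\cite{YT} & all & $N\ge K$ or $M'\ge2$ & factor $8$\\ \hline
\end{tabular}
\end{table}

To our knowledge, the whole tradeoff for general $K$ has not been determined for coded placement. It has not been determined for $N<K$ even under uncoded placement.

\subsection{Contribution and organization}
We prove lower bounds that match $R_K(\mu)$. They are listed in Table \ref{tab-main}. There \emph{split memory} means the two memory sizes of \cite{CLW}, and \emph{shared memory} means that only their sum is prescribed, as in \cite{STC,YT}.

\begin{table}[!htbp]
\centering
\caption{Minimum rates obtained in this paper}\label{tab-main}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & Memory & Competing schemes & Parameters & Minimum rate\\ \hline
Theorem \ref{th-all} & split & all & $N\ge K$, all $\mu$ & $R_K(\mu)$\\ \hline
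Theorem \ref{th-linear} & split & one phase linear & all $N$, $K$, $\mu$ & $R_K(\mu)$\\ \hline
Theorem \ref{th-two} & shared & one phase linear & $N=2$, all $K$, $\mu$ & $R_K(\mu)$\\ \hline
Theorem \ref{th-files} & shared & both phases linear & $N>\frac{K(K+1)(K+2)}3$, all $\mu$ & $R_K(\mu)$\\ \hline
Theorem \ref{th-users} & shared & linear placement & $N$ and $\mu>0$ fixed & $R_K(\mu)-O(K^{-1/2})$\\ \hline
\end{tabular}
\end{table}

Theorems \ref{th-all} and \ref{th-linear} are the main results. The first covers every system in which the demands can be distinct, and hence the whole range of the main theorem of \cite{CLW}. The second shows that, with split memory and one linear phase, repeated demands give no saving in the worst case.

The matching scheme is that of \cite{YT}; our contribution is the converse. Two earlier ideas are used. The counting in Theorem \ref{th-all} adapts the argument behind \cite[Theorem 4]{YMA2}. That theorem is tight only for $\mu$ above roughly $1/2$, because a cache may mix different files, and we show that security with split memory excludes such mixing. The rank inequality behind Theorem \ref{th-linear} is a one-sided entropy form of the bound for linear exact-repair regenerating codes in \cite{PK,EMT,Duursma}. We reduce secure caching to it by publishing the surplus randomness of the server.

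Section \ref{sec-model} gives the model, and Section \ref{sec-chain} introduces chains of subspaces. Sections \ref{sec-split} and \ref{sec-shared} treat split and shared memory respectively. Section \ref{sec-conclusion} concludes the paper.

\section{System Model with Security}\label{sec-model}
Write $[n]=\{1,\ldots,n\}$ and fix a finite field $\mathbb F_q$. Logarithms have base $q$. The files $W_1,\ldots,W_N$, $N\ge2$, are independent and uniform on $\mathbb F_q^B$. We put $W=(W_1,\ldots,W_N)$ and $W_D=(W_n)_{n\in D}$. The server also has a uniform key vector $T$ of any finite length, and a seed $\Theta$ with $H(\Theta)=o(B)$. The seed holds choices such as the permutations in \cite{CLW}. The variables $W,T,\Theta$ are independent, and $B\to\infty$ with the other parameters fixed.

\begin{itemize}
\item \textbf{Placement Phase:} User $k$ stores a function $Z_k$ of $(W,T,\Theta)$. Let $\mu\in[0,1]$. With \emph{shared memory}, $Z_k$ has at most $(1+(N-1)\mu)B+o(B)$ symbols. With \emph{split memory}, $Z_k=(C_k,T_k)$, where the content $C_k$ is a function of $(W,\Theta)$ with at most $N\mu B+o(B)$ symbols, and the key part $T_k$ has at most $(1-\mu)B+o(B)$ symbols. Split memory is a special case of shared memory.
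\item \textbf{Delivery Phase:} For each ${\bf d}\in[N]^K$ the server sends a function $X_{\bf d}$ of $(W,T,\Theta)$ with at most $RB+o(B)$ symbols. We require
\begin{equation}\label{eq-req}
H(W_{d_k}|X_{\bf d},Z_k)=0\quad(k\in[K]),\qquad I(W;X_{\bf d})=0.
\end{equation}
For a uniformly random ${\bf d}$, user $k$ must decode from $(X_{\bf d},Z_k,d_k)$, and we require $I({\bf d}_{-k};X_{\bf d},Z_k,d_k|W)=0$. Here ${\bf d}_{-k}$ lists the demands of the other users.
\end{itemize}
In \cite{CLW} the key part consists of plain keys. We allow it to depend on the files as well, which the scheme of \cite{YT} needs. Our lower bounds cover both cases.

The placement is \emph{linear} if, for each value of $\Theta$, every $Z_k$ is an affine function of $(W,T)$. \emph{Linear delivery} is defined in the same way for the signals $X_{\bf d}$. The schemes realized by SPDAs have both properties.

\begin{lemma}[{\cite[Theorem 1 and Corollary 1]{YT}}]\label{le-YT}
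For all $N$, $K$ and $\mu$ there is a scheme with split memory, linear placement, linear delivery and rate $R_K(\mu)$. Its demands are private even against colluding users.
\end{lemma}

We recall this scheme to show that it has the stated form. Let $\mu=t/K$. File $W_n$ is cut into packets $W_{n,A}$ indexed by the $t$-subsets $A$ of $[K]$. There is a key packet $T_S$ for each $(t+1)$-subset $S$. The seed consists of uniform vectors $p_1,\ldots,p_K\in\mathbb F_q^N$. User $k$ stores the content $W_{n,A}$ for $n\in[N]$ and $A\ni k$, and the key part $T_{A\cup\{k\}}+\sum_np_{k,n}W_{n,A}$ for $A\not\ni k$. The server sends the vectors $v_k=p_k+e_{d_k}$, where $e_n$ is the $n$th unit vector, and the packets $T_S+\sum_{k\in S}\sum_nv_{k,n}W_{n,S\setminus\{k\}}$. Memory sharing gives the other values of $\mu$.

For $s\in[K]$ consider the inequality
\begin{equation}\label{eq-line}
\frac{s(s+1)}2R\ \ge\ sK-\frac{s(s-1)}2-\frac{K(K+1)}2\mu .
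\end{equation}
It is an equality at the points \eqref{eq-points} with $t=s-1$ and $t=s$. So proving \eqref{eq-line} for every $s\in[K]$ proves $R\ge R_K(\mu)$.

Our lower bounds use only \eqref{eq-req} and the size constraints. Since $I(W;X_{\bf d}|\Theta)\le H(\Theta)$, some value $\theta$ satisfies $I(W;X_{\bf d}|\Theta=\theta)\le N^KH(\Theta)=o(B)$ for all ${\bf d}$. We fix this value and reveal it to the users. This also makes the position messages of \cite{CLW} unnecessary. From now on \emph{all entropies and dimensions are divided by $B$, and terms $o(1)$ are omitted}. This is harmless, because each proof combines a number of inequalities that does not depend on $B$.

\begin{lemma}\label{le-basic}
The following statements hold for every user $k$.
\begin{itemize}
\item[(i)] If $d_k=n$ and $D\subseteq[N]\setminus\{n\}$, then $H(Z_k|X_{\bf d},W_n,W_D)\le H(Z_k|W_D)-1$.
\item[(ii)] With split memory, $I(W_n;Z_k)=\mu$ for every $n$, and $H(Z_k|W_D)\le1+(N-1-|D|)\mu$ for every $D\subseteq[N]$.
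\end{itemize}
\end{lemma}
\begin{proof}
Statement (i) is a standard step; compare \cite[Lemma 2]{FLK1}. By \eqref{eq-req},
$$H(Z_k|W_D)\ge H(Z_k,W_n|X_{\bf d},W_D)=1+H(Z_k|X_{\bf d},W_n,W_D).$$
For (ii), take ${\bf d}$ with $d_k=n$. Then
$$H(W_n|Z_k)=I(W_n;X_{\bf d}|Z_k)\le I(W,Z_k;X_{\bf d})=I(Z_k;X_{\bf d}|W)\le H(T_k)\le1-\mu .$$
So $I(W_n;Z_k)\ge\mu$. The files are independent, so $I(W_D;Z_k)\ge|D|\mu$, and the bound on $H(Z_k|W_D)$ follows. Finally take $d_k=n'\ne n$ and $D=[N]\setminus\{n,n'\}$. The file $W_n$ is independent of $(X_{\bf d},W_{n'},W_D)$. Hence (i) gives $I(W_n;Z_k)\le H(Z_k|X_{\bf d},W_{n'},W_D)\le\mu$.
\end{proof}

\section{Chains of Subspaces}\label{sec-chain}
The lower bound for SPDAs counts the stars in each row of an array. In this section we give a substitute for that count when the caches are coded.

Let $V$ be the space of linear forms in $(W,T)$. We identify a subspace $U$ with the random values of its forms, so that $H(U)=\dim U$. Files, linear caches and linear signals are then subspaces of $V$. Conditioning every entropy on a subspace $E$ amounts to replacing $V$ by $V/E$.

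A function $h$ on subspaces is \emph{submodular} if $h(U+U')+h(U\cap U')\le h(U)+h(U')$. For any random variable $Y$, linear or not, $U\mapsto H(U|Y)$ is submodular, because $U\cap U'$ is a function of $U$ and also of $U'$.

\begin{definition}
A \emph{chain} in a vector space $V$ is a sequence $F=(F_1\supseteq F_2\supseteq\cdots)$ of subspaces. We put $F_0=V$. The \emph{insertion} of a subspace $Z$ into $F$ is the chain $F*Z$ given by
$$(F*Z)_m=F_m+(F_{m-1}\cap Z),\qquad m\ge1 .$$
\end{definition}
This is a chain since $(F*Z)_{m+1}\subseteq F_m\subseteq(F*Z)_m$. The chain of zero spaces is denoted by $0$.

\begin{example}
If uncoded caches are inserted into $0$ one after another, then $F_m$ is spanned by the packets stored by at least $m$ of the users. For a coded example, insert $\langle e_1,e_2\rangle$, $\langle e_2,e_3\rangle$ and $\langle e_1+e_3\rangle$ in this order. We get $F_1=\langle e_1,e_2,e_3\rangle$, $F_2=\langle e_2,e_1+e_3\rangle$ and $F_3=0$.
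\end{example}

For a positive integer $s$ and a random variable $Y$, define
$$\Psi(F)=\sum_{m=1}^s(s+1-m)\dim F_m,\qquad \Psi_Y(F)=\sum_{m=1}^s(s+1-m)I(Y;F_m).$$

\begin{lemma}\label{le-chain}
Let $F'=F*Z$. For every submodular $h$ and every $m\ge1$,
\begin{equation}\label{eq-tele}
\sum_{i=1}^m\big(h(F'_i)-h(F_i)\big)\le h(Z)-h(Z\cap F_m),
\end{equation}
with equality for $h=\dim$. Consequently:
\begin{itemize}
\item[(a)] $\sum_{m\le s}h(F'_m)\le\sum_{m\le s}h(F_m)+h(Z)$ if $h$ is submodular and nonnegative;
\item[(b)] $\Psi(F')-\Psi(F)=\sum_{m\le s}\big(\dim(Z+F_m)-\dim F_m\big)$;
\item[(c)] $\Psi_Y(F')-\Psi_Y(F)\ge\sum_{m\le s}I(Y;Z|Z\cap F_m)$.
\end{itemize}
\end{lemma}
\begin{proof}
The spaces $F_i$ and $F_{i-1}\cap Z$ have sum $F'_i$ and intersection $F_i\cap Z$. So $h(F'_i)-h(F_i)\le h(F_{i-1}\cap Z)-h(F_i\cap Z)$, with equality for $h=\dim$. Summing over $i$ gives \eqref{eq-tele}, and the case $m=s$ gives (a). For (b) and (c), sum \eqref{eq-tele} over $m\in[s]$, with $h=\dim$ and with $h(U)=H(U|Y)-\dim U=-I(Y;U)$ respectively.
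\end{proof}

The key vector may be much longer than the signal, so $\dim V$ is not bounded in terms of $R$. The next lemma removes the surplus. It is an instance of the leftover hash lemma \cite{ILL}.

\begin{lemma}\label{le-hash}
For any signals $X_0,\ldots,X_K$ of a scheme there is a subspace $E_0$ with $\dim(V/E_0)\le R+N$ and $I(E_0;X_j,W)=0$ for all $j$.
\end{lemma}
\begin{proof}
In this proof we do not divide by $B$. Let $\omega=(W,T)\in\mathbb F_q^n$. Each $Y_j=(X_j,W)$ takes at most $q^r$ values, where $r=(R+N)B+o(B)$ is an integer. If $n\le r$, take $E_0=0$. Otherwise let $A$ be a uniformly random $(n-r)\times n$ matrix, and let $\omega'$ be a conditionally independent copy of $\omega$ given $Y_j$. Then $\Pr(\omega=\omega')\le q^{r-n}$, and so $\Pr(A\omega=A\omega')\le2q^{r-n}$. Shannon entropy is at least collision entropy, so Jensen's inequality gives
$$H(A\omega|Y_j,A)\ge-\log\Pr(A\omega=A\omega')\ge n-r-1 .$$
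For a fixed matrix, each number $n-r-H(A\omega|Y_j)$ is nonnegative. Hence some matrix makes the sum of these $K+1$ numbers at most $K+1$. Its row space $E_0$ has codimension at most $r+K+1$, and $I(E_0;Y_j)\le K+1=o(B)$.
\end{proof}

\section{The Minimum Transmission Rate}\label{sec-split}
In this section we determine the minimum rate with split memory.

\subsection{The case $N\ge K$}
We compare $s$ demand vectors in which a window of $K-s$ users slides along the list of users.

\begin{example}
Let $K=5$ and $s=2$. We use the demands $(3,2,1,N,N)$ and $(N,3,2,1,N)$. In the array
$$\begin{pmatrix}3&2&1\\4&3&2\end{pmatrix}$$
the entry $(j,i)$ is the user who asks for file $i$ in the $j$th demand. Each user who appears occupies one diagonal, and the whole diagonal will be charged to a single copy of its cache.
\end{example}

\begin{lemma}\label{le-diag}
Every scheme with split memory satisfies \eqref{eq-line} for each $s\in[K]$ with $s\ge K-N+1$.
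\end{lemma}
\begin{proof}
Put $u=K-s\le N-1$. Let $X_0$ be the signal when all users request file $N$. We write $H'$ for entropy conditioned on $(X_0,W_{u+1},\ldots,W_N)$. By security and Lemma \ref{le-basic},
\begin{equation}\label{eq-d1}
H'(W_{[u]})=u,\qquad H'(Z_k|W_{[i]})\le(u-i)\mu\quad(0\le i\le u).
\end{equation}
For $j\in[s]$, let $X_j$ be the signal when user $j+u-i$ requests file $i$ for each $i\in[u]$, and all other users request file $N$. Put $Y_j=(X_1,\ldots,X_j)$.

User $u+j$ requests file $N$ in each of $X_1,\ldots,X_j$. So for $l\in[j]$, Lemma \ref{le-basic}(ii) gives
$$H'(X_l|Z_{u+j})\le H(X_l|Z_{u+j},W_N)=H(X_l|Z_{u+j})-H(W_N|Z_{u+j})\le R-1+\mu .$$
With \eqref{eq-d1} we get $H'(Y_j,Z_{u+j})\le u\mu+j(R-1+\mu)$. Also $H'(Y_j)\ge u-H'(W_{[u]}|Y_j)$. Therefore
\begin{equation}\label{eq-d2}
j(R-1+\mu)\ge u(1-\mu)-H'(W_{[u]}|Y_j)+H'(Z_{u+j}|Y_j).
\end{equation}

Let $c_{j,i}=H'(W_i|W_{[i-1]},Y_j)$ for $(j,i)\in[s]\times[u]$, so that $H'(W_{[u]}|Y_j)=\sum_ic_{j,i}$. If $k=j+u-i$, then $W_i$ is a function of $(Z_k,Y_j)$, and so
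$$H'(Z_k|W_{[i-1]},Y_j)=c_{j,i}+H'(Z_k|W_{[i]},Y_j).$$
When the cell $(j+1,i+1)$ exists, the last term is at least the left side for that cell. Hence the sum of the $c_{j,i}$ on the diagonal $j+u-i=k$ is at most the left side for its first cell.

For $k\le u$ the first cell is $(1,u+1-k)$, and the sum is at most $k\mu$ by \eqref{eq-d1}. For $k=u+j$ with $j\in[s-1]$ the first cell is $(j+1,1)$, and the sum is at most $H'(Z_{u+j}|Y_j)$. These are all the diagonals. Thus
$$\sum_{j=1}^sH'(W_{[u]}|Y_j)\le\frac{u(u+1)}2\mu+\sum_{j=1}^{s}H'(Z_{u+j}|Y_j),$$
which is also trivially true for $u=0$. Summing \eqref{eq-d2} over $j\in[s]$ now gives
$$\frac{s(s+1)}2(R-1+\mu)\ge su(1-\mu)-\frac{u(u+1)}2\mu .$$
This is \eqref{eq-line}, because $\frac{s(s+1)}2+su=sK-\frac{s(s-1)}2$ and $\frac{s(s+1)}2+su+\frac{u(u+1)}2=\frac{K(K+1)}2$.
\end{proof}

For $N\ge K$ the condition on $s$ always holds. Lemmas \ref{le-YT} and \ref{le-diag} therefore give our first result.

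\begin{theorem}\label{th-all}
Let $N\ge K$ and $\mu\in[0,1]$. The minimum rate over all schemes with split memory, linear or not, is $R_K(\mu)$.
\end{theorem}

\subsection{The case $N<K$}
Lemma \ref{le-diag} still settles all schemes with split memory when $K\mu\ge K-N$. For smaller $\mu$ there are too few files for the sliding window. We use instead the demands in which at most one user differs from the rest.

\begin{lemma}\label{le-two}
Suppose that $H(Z_k|W_3,\ldots,W_N)\le1+\mu$ for every $k$, and that the placement or the delivery is linear. Then \eqref{eq-line} holds for every $s\in[K]$.
\end{lemma}
\begin{proof}
Let $X_0$ be the signal when all users request file $1$. For $j\in[K]$, let $X_j$ be the signal when user $j$ requests file $2$ and the others request file $1$. Take $E_0$ from Lemma \ref{le-hash}, and put $E=E_0+\sum_{n\ne2}W_n$ and $\bar V=V/E$. Since $E_0$ is independent of $W$,
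\begin{equation}\label{eq-dim}
\dim\bar V\le R+1 .
\end{equation}
For the rest of the proof we condition on $E$ and work in $\bar V$. For $0\le j\le K$ we have
\begin{equation}\label{eq-t1}
H(W_2|X_j)=1,\qquad H(Z_k|X_j)\le\mu\quad(k\ne j).
\end{equation}
The first relation holds because $E_0$, $X_j$ and the files were mutually independent before the conditioning. The second follows from Lemma \ref{le-basic}(i). Moreover $W_2$ is a function of $(X_j,Z_j)$ for $j\ge1$.

\emph{Linear placement.} Define chains in $\bar V$ by $F^0=0$ and $F^j=F^{j-1}*Z_j$. Lemma \ref{le-chain}(a) and \eqref{eq-t1} give
$$\sum_{m\le s}H(F^{j-1}_m|X_j)\le(j-1)\mu,\qquad \sum_{m\le s}H(F^K_m|X_0)\le K\mu .$$
For every $m$ we have $H(Z_j|F^{j-1}_m)\ge H(W_2|F^{j-1}_m,X_j)\ge1-H(F^{j-1}_m|X_j)$. So Lemma \ref{le-chain}(b) yields $\Psi(F^j)-\Psi(F^{j-1})\ge s-(j-1)\mu$, and hence
$$\Psi(F^K)\ge sK-\frac{K(K-1)}2\mu .$$
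The sum $\Psi(F^K)$ contains $s+1-m$ copies of $\dim F^K_m$. We bound $s-m$ of them by \eqref{eq-dim}, and the remaining one by $\dim F^K_m\le R+H(F^K_m|X_0)$. This gives
$$\Psi(F^K)\le\frac{s(s+1)}2R+\frac{s(s-1)}2+K\mu .$$
The two estimates imply \eqref{eq-line}.

\emph{Linear delivery.} Now the $X_j$ are subspaces of $\bar V$, and we insert their annihilators. In the dual space of $\bar V$ put $G^0=0*X_0^\perp$ and $G^j=G^{j-1}*X_j^\perp$. By \eqref{eq-t1}, $\Psi(G^0)=s\dim X_0^\perp\ge s$. The function
$$h_j(U)=H(Z_j|U^\perp)=H(Z_j)+H(U^\perp|Z_j)-\dim U^\perp$$
is nonnegative and vanishes at $U=0$. It is submodular, since annihilators exchange sums and intersections. Write $U_m=(G^{j-1}_m)^\perp\subseteq\bar V$. Lemma \ref{le-chain}(a) gives
$$\sum_{m\le s}H(Z_j|U_m)\le\sum_{i=0}^{j-1}H(Z_j|X_i)\le j\mu .$$
Furthermore
$$\dim(X_j^\perp+G^{j-1}_m)-\dim G^{j-1}_m=H(U_m|X_j)\ge H(Z_j|X_j)-H(Z_j|U_m)\ge1-H(Z_j|U_m).$$
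By Lemma \ref{le-chain}(b), $\Psi(G^j)-\Psi(G^{j-1})\ge s-j\mu$. With \eqref{eq-dim} we obtain
$$\frac{s(s+1)}2(R+1)\ge\Psi(G^K)\ge s(K+1)-\frac{K(K+1)}2\mu,$$
which is again \eqref{eq-line}.
\end{proof}

By Lemma \ref{le-basic}(ii), split memory implies the entropy hypothesis of Lemma \ref{le-two}. With Lemma \ref{le-YT} this proves the following.

\begin{theorem}\label{th-linear}
For all $N\ge2$, $K\ge1$ and $\mu\in[0,1]$, the minimum rate over the schemes with split memory in which the placement or the delivery is linear is $R_K(\mu)$.
\end{theorem}

\begin{remark}
The last display in the proof of Lemma \ref{le-two} has the form of the rank bound in \cite{PK,EMT,Duursma} for a matrix with $K+1$ identity blocks on the diagonal and blocks of relative rank $\mu$ elsewhere. Here only the blocks on one side of the diagonal are used, and one of the two phases may be nonlinear.
\end{remark}

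\section{The Minimum Transmission Rate with Shared Memory}\label{sec-shared}
With shared memory a user may give up content in order to store more keys, and Lemma \ref{le-basic}(ii) is no longer available. We show in three cases that this freedom does not help.

\subsection{The case $N=2$}
For two files the entropy hypothesis of Lemma \ref{le-two} is just the memory constraint. So Lemmas \ref{le-YT} and \ref{le-two} give the next result.

\begin{theorem}\label{th-two}
For $N=2$ and all $K$ and $\mu$, the minimum rate over the schemes with shared memory in which the placement or the delivery is linear is $R_K(\mu)$.
\end{theorem}

\subsection{The case of many files}
\begin{theorem}\label{th-files}
Let $N>K(K+1)(K+2)/3$ and $\mu\in[0,1]$. The minimum rate over the schemes with shared memory, linear placement and linear delivery is $R_K(\mu)$.
\end{theorem}
\begin{proof}
We prove \eqref{eq-line}. Put $L=N-1$ and $W'=W_1+\cdots+W_L$. Let $X_0$ be the signal when all users request file $N$. By security, $X_0+W_N$ meets $W'$ in dimension $o(1)$. So some complement $E$ of $W'$ in $V$ contains a subspace of $X_0+W_N$ of codimension $o(1)$. We condition on $E$, which identifies $V/E$ with $W'$. By Lemma \ref{le-basic}(i), the image $A_k$ of $Z_k$ has dimension at most $L\mu$. We enlarge it to dimension $L\mu$.

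Let $a_k=\frac1L\sum_{n\le L}\dim(A_k\cap W_n)\le\mu$. Number the users so that $a_1$ is the smallest, and put $\delta=\mu-a_1\ge0$. Choose distinct demands $d_1,\ldots,d_K\in[L]$ uniformly at random, and let $\E$ denote the average over this choice. Define
$$X=X_{\bf d},\qquad D_j=W_{d_1}+\cdots+W_{d_j},\qquad \rho_j(U)=\frac{H(U|D_j)}{L-j}\le1 .$$
If the subspace $U$ depends only on $d_1,\ldots,d_{j-1}$, then
\begin{equation}\label{eq-f1}
\E I(W_{d_j};U|D_{j-1})\le\E\rho_{j-1}(U)\le\E\rho_j(U).
\end{equation}
The first inequality holds because the $L-j+1$ remaining files are independent. The second then follows from $H(U|D_j)=H(U|D_{j-1})-I(W_{d_j};U|D_{j-1})$. Also $\E I(D_j;A_k)\ge ja_k\ge j(\mu-\delta)$, so
\begin{equation}\label{eq-f2}
\E\rho_j(A_k)\le\mu+\frac{j\delta}{L-K}.
\end{equation}

Define chains by $F^0=0$, $\tilde F^j_m=F^{j-1}_m+D_j$ and $F^j=\tilde F^j*(A_j+D_j)$. Lemma \ref{le-chain}(a) with $h=\rho_i$ gives
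\begin{equation}\label{eq-f3}
\sum_{m\le s}\rho_i(F^j_m)\le\sum_{k\le j}\rho_i(A_k)\qquad(j\le i\le K).
\end{equation}
Each member of $F^j$ contains the corresponding member of $F^{j-1}*(A_j+D_j)$. For $G=(A_j+D_j)\cap F^{j-1}_m$, decoding by user $j$ gives
$$I(X;A_j+D_j|G)\ge I(X;W_{d_j}|A_j,G)=H(W_{d_j}|A_j,G)\ge H(W_{d_j}|A_j+F^{j-1}_m).$$
So by Lemma \ref{le-chain}(c),
\begin{equation}\label{eq-f4}
\frac{s(s+1)}2R\ge\Psi_X(F^K)\ge\sum_{j=1}^K\sum_{m\le s}H(W_{d_j}|A_j+F^{j-1}_m).
\end{equation}
Since $D_{j-1}\subseteq F^{j-1}_m$, applying \eqref{eq-f1} to $U=A_j+F^{j-1}_m$ gives
\begin{equation}\label{eq-f5}
\E H(W_{d_j}|A_j+F^{j-1}_m)\ge1-\E\rho_j(F^{j-1}_m)-\frac{\E H(A_j|\tilde F^j_m)}{L-j}.
\end{equation}
For $j=1$ the left side is $1-\mu+\delta$, and the right side is $1-\E\rho_1(A_1)\le1-\mu$. So for $j=1$ we may add $\delta$ to the right side.

Put $\Phi_j=\sum_{m\le s}(s+1-m)\E\rho_j(F^j_m)$. Lemma \ref{le-chain}(b) and the second inequality in \eqref{eq-f1} give
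$$\Phi_j-\Phi_{j-1}\ge\sum_{m\le s}\frac{\E H(A_j|\tilde F^j_m)}{L-j}.$$
Hence the fractions in \eqref{eq-f5}, summed over $j$ and $m$, total at most $\Phi_K\le\frac{s(s-1)}2+\sum_{m\le s}\E\rho_K(F^K_m)$. We substitute into \eqref{eq-f4} and use \eqref{eq-f2} and \eqref{eq-f3}:
$$\frac{s(s+1)}2R\ge sK+s\delta-\frac{s(s-1)}2-\sum_{j=1}^K(j-1)\Big(\mu+\frac{j\delta}{L-K}\Big)-K\Big(\mu+\frac{K\delta}{L-K}\Big).$$
The right side equals that of \eqref{eq-line} plus $\delta\big(s-\frac{(K^3-K)/3+K^2}{L-K}\big)$. This term is nonnegative, since $L\ge K(K+1)(K+2)/3=K+(K^3-K)/3+K^2$. Lemma \ref{le-YT} supplies the matching scheme.
\end{proof}

\subsection{The case of many users}
\begin{theorem}\label{th-users}
Fix $N\ge2$ and $\mu\in(0,1]$. The minimum rate over the schemes with shared memory and linear placement is $R_K(\mu)-O(K^{-1/2})$, where the constant depends on $N$ and $\mu$. As $K\to\infty$ it tends to $\frac{1-\mu}\mu=\frac{N-M'}{M'-1}$, where $M'=1+(N-1)\mu$.
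\end{theorem}
\begin{proof}
Since $R_K(\mu)=\frac{1-\mu}\mu+O(1/K)$, by Lemma \ref{le-YT} it suffices to prove $R+1\ge\frac1\mu-O(K^{-1/2})$.

Let $\kappa=\lfloor K/N\rfloor$ and take $\kappa$ disjoint batches of $N$ users. The users of each batch request the $N$ files according to an independent uniformly random bijection. Any remaining users request file $1$. Let $X$ be the signal, and let $\E$ denote the average over the bijections. Let $F^{n,i}$ be obtained from $0$ by inserting, in order, the caches of the users of the first $i$ batches who request file $n$.

\emph{Step 1: the $N$ chains stay close.} For chains with finitely many nonzero members, put
$$b(F,G)=\sum_{m,l\ge1}\dim(F_m\cap G_l),\qquad \Delta(F,G)=b(F,F)-2b(F,G)+b(G,G).$$
For a subspace $Z$ put $b(F,Z)=\sum_{m\ge1}\dim(F_m\cap Z)$. We have $b(F,F)=\sum_m(2m-1)\dim F_m$, and inserting $Z$ raises $\dim F_m$ by $\dim(F_{m-1}\cap Z)-\dim(F_m\cap Z)$. Hence
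$$b(F*Z,F*Z)=b(F,F)+2b(F,Z)+\dim Z .$$
Applying \eqref{eq-tele} to $h(U)=-\dim(U\cap G_l)$ with $m$ large gives $b(F*Z,G)\ge b(F,G)+b(G,Z)$. Insertion only enlarges a chain, so using this twice gives $b(F*Z,G*Z')\ge b(F,G)+b(G,Z)+b(F,Z')$. Therefore
$$\Delta(F*Z,G*Z')\le\Delta(F,G)+\dim Z+\dim Z'+2\big(b(F,Z)-b(F,Z')+b(G,Z')-b(G,Z)\big).$$
Given the earlier batches, the caches $Z$ and $Z'$ inserted into two different chains have the same distribution. So the last bracket has mean zero. Each cache has dimension at most $N$, and hence
\begin{equation}\label{eq-u1}
\E\Delta(F^{n,i},F^{g,i})\le2iN\le2K\qquad(n\ne g,\ i\le\kappa).
\end{equation}

\emph{Step 2: comparing what the chains reveal.} Any two chains $F,G$ admit a basis such that every member of either chain is spanned by a subset of it. Suppose that the basis vector $e$ lies in $x_e$ members of $F$ and in $y_e$ members of $G$. Then $\Delta(F,G)=\frac1B\sum_e(x_e-y_e)^2$. For every integer $\tau\ge1$,
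$$\sum_{m\ge1}H(F_{m+\tau}|G_m)=\frac1B\sum_e\max\{x_e-y_e-\tau,0\}\le\frac{\Delta(F,G)}{4\tau}.$$
Put $\Lambda_n(F)=\sum_{m\ge1}I(W_n;F_m|X)$. Its first $\tau$ terms are at most $1$ each, and $I(W_n;F_{m+\tau}|X)\le I(W_n;G_m|X)+H(F_{m+\tau}|G_m)$. So
\begin{equation}\label{eq-u2}
\Lambda_n(F)\le\Lambda_n(G)+\tau+\frac{\Delta(F,G)}{4\tau}.
\end{equation}
The files are independent given $X$. Thus Lemmas \ref{le-chain}(a) and \ref{le-basic}(i) give
$$\sum_{n\ne g}\Lambda_n(F^{g,i})\le\sum_{m\ge1}H(F^{g,i}_m|X,W_g)\le i(N-1)\mu .$$
Apply \eqref{eq-u2} with $F=F^{n,i}$, $G=F^{g,i}$ and $\tau=\lceil\sqrt K\rceil$. Averaging over the ordered pairs $n\ne g$ and using \eqref{eq-u1}, we get
\begin{equation}\label{eq-u3}
\frac1N\sum_{n=1}^N\E\Lambda_n(F^{n,i})\le i\mu+3\sqrt K .
\end{equation}

\emph{Step 3: the rate.} Let $Y=(X,W_n)$, so that $H(Y)\le R+1$. If a user with cache $Z$ requests file $n$, then
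$$I(Y;Z|Z\cap F_m)\ge H(W_n|X,Z\cap F_m)\ge1-I(W_n;F_m|X).$$
By Lemma \ref{le-chain}(c), for every $s\ge1$,
$$\frac{s(s+1)}2(R+1)\ge\Psi_Y(F^{n,\kappa})\ge\sum_{i=0}^{\kappa-1}\big(s-\Lambda_n(F^{n,i})\big).$$
By \eqref{eq-u3}, the average of the right side is at least $\kappa(s-\kappa\mu/2-3\sqrt K)$. The choice $s=\lceil\kappa\mu\rceil$ gives
$$R+1\ge\frac{\kappa^2\mu-6\kappa\sqrt K}{(\kappa\mu+1)(\kappa\mu+2)}=\frac1\mu-O(K^{-1/2}),$$
as required.
\end{proof}

\subsection{Performance analyses}
The optimal SPDAs of \cite{CLW} exist for $(t+1)\mid K$. They have $\mu=K/(2K-t)$ and rate $K(1-\mu)/(t+1)$. Table \ref{tab-compare} compares them, for $K=10$, with the minimum rate of Theorems \ref{th-all} and \ref{th-linear}.

\begin{table}[!htbp]
\centering
\caption{Optimal SPDAs and the minimum rate for $K=10$}\label{tab-compare}
\begin{tabular}{|c|c|c|c|}
\hline
$t$ & $\mu$ & Optimal SPDA & $R_{10}(\mu)$\\ \hline
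$1$ & $10/19$ & $45/19\approx2.368$ & $305/399\approx0.764$\\ \hline
$4$ & $5/8$ & $3/4$ & $117/224\approx0.522$\\ \hline
$9$ & $10/11$ & $1/11$ & $1/11$\\ \hline
\end{tabular}
\end{table}

For $t=1$ and even $K$, the SPDA rate is $\frac{K(K-1)}{2(2K-1)}$, while $R_K(\mu)\le R_K(1/2)=\frac K{K+2}$. So an optimal SPDA can exceed the minimum rate by a factor of about $K/4$. This comparison concerns the rate only; for small $t$ the SPDA uses far fewer packets.

Our results also measure the cost of the wiretapper when files are few. Take $N=2$, $K=10$ and $\mu=1/5$. Without security or privacy, the scheme of \cite{YMA1} has rate $64/45$. By Theorem \ref{th-two}, a secure scheme with one linear phase needs rate $8/3$, however it divides its total memory of $6/5$ files between content and keys.

\section{Conclusion}\label{sec-conclusion}
With one key per missing packet, the minimum rate of secure coded caching with private demands is $R_K(\mu)$. We proved this for all schemes when $N\ge K$, and for every $N$ when one phase is linear. With shared memory, and under the linearity assumptions in Table \ref{tab-main}, the same rate is optimal for two files and for many files, and asymptotically optimal for many users. The lower bounds never use demand privacy, so in each of these cases privacy costs nothing once the wiretapper is accounted for.

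Two questions remain open. The first is whether a scheme with split memory and two nonlinear phases can do better when $K\mu<K-N$. The second is the exact rate with shared memory for general $N$ and $K$.

\begin{thebibliography}{99}
\bibitem{CLW} M. Cheng, D. Liang, and R. Wei, ``On secure coded caching via combinatorial method,'' arXiv:2005.01043, 2020.
\bibitem{MN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, 2014.
\bibitem{WTP} K. Wan, D. Tuninetti, and P. Piantanida, ``On the optimality of uncoded cache placement,'' in \emph{Proc. IEEE ITW}, 2016; arXiv:1511.02256.
\bibitem{YMA1} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 2, 2018; arXiv:1609.07817.
\bibitem{YMA2} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 1, 2019; arXiv:1702.04563.
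\bibitem{STC} A. Sengupta, R. Tandon, and T. C. Clancy, ``Fundamental limits of caching with secure delivery,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 10, no. 2, 2015; arXiv:1312.3961.
\bibitem{BATV} M. Bahrami, M. A. Attia, R. Tandon, and B. Vasi\'c, ``Towards the exact rate-memory trade-off for uncoded caching with secure delivery,'' in \emph{Proc. Allerton Conf.}, 2017.
\bibitem{WC} K. Wan and G. Caire, ``On coded caching with private demands,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 1, 2021; arXiv:1908.10821.
\bibitem{YT} Q. Yan and D. Tuninetti, ``Key superposition simultaneously achieves security and privacy in cache-aided linear function retrieval,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 16, 2021; arXiv:2009.06000.
\bibitem{FLK1} H. Fang, N. Liu, and W. Kang, ``Order-optimal coded caching with file and demand privacy,'' arXiv:2610.06998, 2026.
\bibitem{FLK2} H. Fang, N. Liu, and W. Kang, ``The exact memory-rate tradeoff for three-user secure coded caching,'' arXiv:2611.06311, 2026.
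\bibitem{PK} N. Prakash and M. N. Krishnan, ``The storage-repair-bandwidth trade-off of exact repair linear regenerating codes for the case $d=k=n-1$,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{EMT} M. Elyasi, S. Mohajer, and R. Tandon, ``Linear exact repair rate region of $(k+1,k,k)$ distributed storage systems: A new approach,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{Duursma} I. M. Duursma, ``Shortened regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 2, 2019.
\bibitem{ILL} R. Impagliazzo, L. A. Levin, and M. Luby, ``Pseudo-random generation from one-way functions,'' in \emph{Proc. ACM STOC}, 1989.
\end{thebibliography}
\end{document}
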